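# EQUAL ENTROPY CAN REPLACE POLICY COVERAGE: SHARP GENERIC DEMONSTRATOR COUNTS AND NEAR-UNIFORM RATES FOR CHANNEL RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum-volume factorization separates commands from execution noise when demonstrator policies are sufficiently scattered. DivLAM compares such policies with a cyclic family of the same entropy, for which the criterion is biased. We show that a shared entropy is itself identifying information. Take $k\ge4$ commands, an invertible execution channel, and exact executed-action frequencies. Almost every family of $k(k-1)+2$ full-support policies with a common, unknown Shannon entropy in $(0,\log k)$ determines the channel, up to relabeling, among equal-entropy models. Minimum volume fails on all these families. The count is optimal for channels with positive entries, and knowing the entropy lowers it by exactly one. Given the entropy and the uniform command prior, arbitrarily small perturbations of the cyclic family become identifiable while retaining its minimum-volume bias. We also determine the sample cost near uniform policies. For a small entropy deficit $\gamma$, well-conditioned channels, and policy directions near a generic configuration with at least $k(k-1)+2$ demonstrators, the minimax error from $N$ independent executed actions has order $\min\{1,1/(\gamma\sqrt N)\}$. The constants depend on $k$, the conditioning, and the configuration.

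## 1 INTRODUCTION

A demonstrator selects a *command*, and an *execution channel* converts it into a possibly different executed action. Observed motion therefore mixes preferences with noise. DivLAM (Anonymous, 2026) separates them by finding the smallest simplex that contains all demonstrators' executed frequencies. This recovers the channel when the policies are *sufficiently scattered*, a coverage condition that requires many exact zeros (Fu et al., 2018; Schur, 2026).

That paper contrasts two families assigning probabilities $2/3$ and $1/3$ to pairs of commands. Using all ordered pairs gives recovery. Using only cyclic neighbors gives an *absorbed channel*, whose error is $0.25$ in the main experiment even with exact inputs. Entropy is held fixed across all demonstrators as an experimental control, and the estimator never uses this fact.

We ask what an estimator gains by using it. The answer is that coverage can be dropped for generic equal-entropy policies. They may use every command, cluster arbitrarily closely, or lie arbitrarily near the uniform policy. The reason is a rigidity property: among invertible linear maps preserving total probability, only permutations carry an open piece of one entropy level set into another.

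For $k\ge4$ and invertible channels, our contributions are the exact number of equal-entropy demonstrators needed for almost-everywhere identification, an identifiable perturbation of the cyclic control when its entropy and prior are known, and matching statistical bounds for generic near-uniform policies and well-conditioned channels (Sections 3–4). Throughout, the command count and identities are known, policies and channel are state-independent, and executed actions are observed. The results thus concern DivLAM's factorization stage.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Executed frequencies and equal-entropy explanations

A channel is a row-stochastic matrix $W\in\mathbb R^{k\times k}$. The policies $\pi_1,\dots,\pi_m$ are the columns of $\Pi$, and the executed frequencies are $\Pi_{\rm exec}=W^\top\Pi$. Write $u_i$ for a coordinate vector, $J=\mathbf 1\mathbf 1^\top/k$, and $W_p=(1-p)I+pJ$ for the uniform-replacement channel. With $H(x)=-\sum_i x_i\log x_i$, define

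$$\Sigma_h=\{x\in\mathbb R^k:\ x>0,\ \mathbf 1^\top x=1,\ H(x)=h\},\qquad 0<h<\log k.$$

This is a real-analytic manifold of dimension $k-2$. "Almost every" refers to product surface measure.

A *candidate* is a channel $W'$ together with $m$ policies $\Pi'$ sharing some entropy $h'$. Candidates may have zero entries and singular channels. In the *known-entropy* model we also require $h'=h$. An *explanation* is a candidate with $W'^\top\Pi'=\Pi_{\rm exec}$. The truth is *identified* if every explanation equals $(PW,P\Pi)$ for a permutation matrix $P$.

We use DivLAM's error measure

$$\mathcal E(W',W)=\min_{P,Q}\frac1{2k}\sum_{a,b}\big|(PW'Q^\top-W)_{ab}\big|,\tag{1}$$

where $P,Q$ range over permutation matrices.

### 2.2 Related work and the role of entropy

Geometric identification results rely on boundary information. Sufficient scattering needs at least $k-1$ zeros in each row of $\Pi$ (Huang et al., 2014). It underlies minimum-volume recovery (Lin et al., 2015; Fu et al., 2018), its application to demonstrators (Schur, 2026), and, in strengthened form, its noise analysis (Barbarino et al., 2025). Abdolali & Gillis (2021) require points on facets. Qi et al. (2026) handle highly mixed weights by requiring scattering, and hence zeros, in the other factor. Our results allow both factors to be strictly positive.

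Other routes specify the distribution of the weights (Wu et al., 2022), or assume deterministic dynamics and minimize the entropy of an action encoder (Lachapelle, 2025). We constrain one scalar per policy and optimize neither entropy nor volume.

The closest idea is constant-modulus source separation, where nonlinear constraints on each sample identify a mixing matrix from finitely many generic samples (Leshem et al., 2003). There, each source supplies its own quadratic constraint. Here, one transcendental constraint couples all coordinates, and its quadratic analogue fails (Section 4.3).

Our rigidity proof uses the theorem of Ax (1971). The passage from rigidity to finitely many generic points follows the dimension counts of Sontag (2002) and Amir et al. (2023). Resolving a rotation with a cubic form after fixing a quadratic form is familiar from moment methods (Anandkumar et al., 2014). Our forms come from expanding the entropy, so no moment assumption on the policies is needed.

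## 3 EQUAL-ENTROPY FACTORIZATION

### 3.1 Why can one scalar per demonstrator suffice?

When $\Pi_{\rm exec}$ has rank $k$, every stochastic factorization has the form

$$(W',\Pi')=(A^{-\top}W,\ A\Pi),\qquad A\in\mathcal A=\{A\text{ invertible}:\mathbf 1^\top A=\mathbf 1^\top\}.\tag{2}$$

The group $\mathcal A$ has dimension $k(k-1)$, and demonstrator $e$ contributes the equation $H(A\pi_e)=h'$. Counting equations is not enough, because some $A$ could satisfy them on a whole open piece of $\Sigma_h$. Appendix Lemma A.2 shows that only permutations do so.

Minimum volume fails on every $\Pi\in\Sigma_h^m$ with invertible $W$. Positivity gives $\Pi=S\Pi''$ with $S=(1-\eta)I+\eta J$, small $\eta>0$, and stochastic $\Pi''$. The channel $SW$ then fits exactly and has smaller volume.

### 3.2 The estimator constrains entropy and minimizes misfit

Suppose each demonstrator supplies $n$ independent executed actions, so that $N=mn$. Let $\widehat\Pi_{\rm exec}$ contain the empirical frequencies. Let $\mathcal W_\kappa$ be the channels with smallest singular value at least $\kappa\ge0$. We estimate

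$$(\widehat W,\widehat\Pi)\in\arg\min\big\{\|W'^\top\Pi'-\widehat\Pi_{\rm exec}\|_F:\ (W',\Pi')\text{ a candidate},\ W'\in\mathcal W_\kappa\big\}.\tag{3}$$

The feasible set is compact. If it contains the truth, optimality and the multinomial variance give

$$\mathbb E\|\widehat W^\top\widehat\Pi-\Pi_{\rm exec}\|_F\le2\,\mathbb E\|\widehat\Pi_{\rm exec}-\Pi_{\rm exec}\|_F\le2\sqrt{m/n}.\tag{4}$$

### 3.3 When equal entropy identifies the factors

Table 1 summarizes Appendix Theorem A.1. At identified generic families, that theorem also gives expected error $O(n^{-1/2})$ for Equation 3 with $\kappa=0$, with a constant depending on the true factors.

**Table 1: The generic threshold is exact.** Here $k\ge4$, $0<h<\log k$, and $W$ is invertible. The first two rows also assume that $W$ has positive entries.

| Entropy known | Entropy unknown | Outcome on $\Sigma_h^m$ |
|---|---|---|
| $m<k(k-1)$ | $m\le k(k-1)$ | Almost every family has a continuum of explanations |
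| $m=k(k-1)$ | $m=k(k-1)+1$ | Identification fails on a nonempty open set |
| $m\ge k(k-1)+1$ | $m\ge k(k-1)+2$ | Almost every family is identified |

For four commands, the thresholds are thirteen and fourteen. The middle row comes from an explicit map that fixes some policies and swaps two coordinates of the others. The same map produces ambiguous families of any size, so genericity cannot be removed.

## 4 CONSTRUCTIONS AND ANALYSIS

### 4.1 A perturbed cyclic family is identifiable but still absorbed

Repeat each cyclic policy $\frac23u_i+\frac13u_{i+1}$ exactly $k-1$ times. For $k=4$ this is DivLAM's twelve-demonstrator control. For every $k\ge4$, there are arbitrarily close families with exactly the same count, entropy, and uniform aggregate prior, for which these summaries and $\Pi_{\rm exec}$ determine any invertible channel (Appendix Proposition A.1).

Under $W_p$, the minimum-volume error on these families is arbitrarily close to $(1-p)/3$. At $p=0.25$, the same exact inputs therefore give error near $0.25$ by minimum volume and error zero by using the matched summaries.

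### 4.2 Weak preferences raise the sample cost

Let $\gamma=\log k-h$ be small, and fix $\kappa\in(0,1)$. Every equal-entropy family belongs to a pair of models with channels in $\mathcal W_\kappa$ on which any estimator incurs error of order at least

$$\min\{1,\ 1/(\gamma\sqrt N)\}.\tag{5}$$

This holds for any number of demonstrators, even if $h$ is known. Equation 3 attains this order without knowing $h$, provided $m\ge k(k-1)+2$ and the policies' directions from uniform lie near a generic configuration (Appendix Theorem B.1).

Accuracy $\varepsilon$ thus costs order $\gamma^{-2}\varepsilon^{-2}$ samples. If the policies were known, linear regression would need only order $\gamma^{-1}\varepsilon^{-2}$, since the smallest singular value of $\Pi$ has order $\sqrt\gamma$. The extra factor arises because small entropy level sets are almost spheres. Their orientation appears only in the cubic term.

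### 4.3 Two other summaries do not identify the channel

Let $W$ be invertible, with $W$ and $\Pi$ positive. If the policies share an unknown identity-only accuracy $\max_i\pi_e(i)$, then so do their images under $A=(1-\eta)I+\eta J$. If they share a collision probability $\|\pi_e\|_2^2$, every rotation fixing $\mathbf 1$ preserves its value. For $A$ near $I$, Equation 2 gives valid alternative channels in both cases, however many demonstrators there are.

## 5 DISCUSSION

Equal entropy and sufficient scattering are different assumptions, and neither implies the other. Equal entropy can be arranged during data collection by tuning one softmax temperature per demonstrator. An observational corpus need not satisfy it. Our stability bounds do tolerate small violations: moving the policies by $\zeta$ from a family covered by the theorems adds $O(\zeta)$ to Equation 4. This adds $O(\zeta)$ to the error, or $O(\zeta/\gamma)$ in the near-uniform setting.

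The guarantees concern global minimizers of a nonconvex program, for which we give no efficient algorithm. We do not determine how the statistical constants grow with $k$. Errors in learning executed actions from pixels are outside the analysis.

## 6 CONCLUSION

For $k\ge4$ and invertible channels, a common unknown entropy identifies almost every full-support family of $k(k-1)+2$ policies, and no smaller count has this guarantee. For generic near-uniform directions and well-conditioned channels, the optimal sample cost scales as the inverse square of the entropy deficit. The quantity that DivLAM holds fixed as a control can thus substitute for the coverage that it varies.

## A ENTROPY RIGIDITY AND THE DEMONSTRATOR THRESHOLD

Throughout the appendices, $k\ge4$ and $V=\mathbf 1^\perp$. Logarithms of vectors are taken entrywise.

### A.1 Logarithms on an entropy level set

We use the following case of Ax (1971, Theorem 3). Let $w_1,\dots,w_r$ be real-analytic functions on a connected open subset of a Euclidean space, linearly independent over $\mathbb Q$ modulo constants. Then

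$$\operatorname{trdeg}_{\mathbb R}\mathbb R(w_1,\dots,w_r,e^{w_1},\dots,e^{w_r})\ \ge\ r+\operatorname{rank}\partial w,\tag{6}$$

where $\operatorname{rank}\partial w$ is the generic rank of the Jacobian.

**Lemma A.1 (No further relations).** *Let $L\subseteq\{\mathbf 1^\top x=1\}$ be an affine space of dimension $d\ge2$ on which the functions $1,x_1,\dots,x_k$ are pairwise linearly independent. Let $U\subseteq L\cap\Sigma_h$ be a connected analytic coordinate patch of dimension $d-1$. Regard $x$ and $\ell=\log x$ as functions on $U$.*

1. *A polynomial vanishing on $U$ vanishes on $L$.*
2. *The functions $\ell_1,\dots,\ell_k$ are $\mathbb Q$-independent modulo constants, and $\operatorname{trdeg}\mathbb R(x,\ell)=d+k-1$.*
3. *If $Y\in\mathbb R^{k\times k}$ satisfies $\mathbf 1^\top Y=0$ and $\ell^\top Yx$ is constant on $U$, then $Yx=0$ on $L$.*

*Proof.* Choose among the $\ell_i$ a $\mathbb Q$-basis $w=(w_1,\dots,w_r)$ modulo constants. Write $\ell=Qw+c$, with $Q$ rational and $c$ constant. Since $x=\exp(Qw+c)$, the Jacobian of $w$ has rank $d-1$.

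The vector $Q^\top x$ is not identically zero on $U$. Otherwise every nonzero tangent vector $\xi$ would satisfy $Q^\top\xi=0$, giving

$$0<\sum_i\xi_i^2/x_i=\xi^\top\partial_\xi\ell=\xi^\top Q\,\partial_\xi w=0.$$

The entropy equation $(Q^\top x)^\top w=-h-c^\top x$ therefore expresses one $w_j$ rationally in $x$ and the others. Put $t=\operatorname{trdeg}\mathbb R(x)\le d$. Equation 6 gives

$$r+d-1\le\operatorname{trdeg}\mathbb R(x,\ell)\le t+r-1.\tag{7}$$

Hence $t=d$, which is part 1.

A rational relation among the $\ell_i$ modulo constants makes two monomials in $x$ proportional on $U$, and hence on $L$. The $x_i$ are pairwise nonassociate irreducibles in the polynomial ring of $L$, so the relation is trivial. Thus $r=k$, and Equation 7 gives part 2.

The entropy equation puts $\ell_k$ in $\mathbb R(x,\ell_1,\dots,\ell_{k-1})$. By part 2, $\ell_1,\dots,\ell_{k-1}$ are then algebraically independent over $\mathbb R(x)$. Eliminating $\ell_k$ from the constant function $\ell^\top Yx$ shows that $(Yx)_i=x_i(Yx)_k/x_k$ for all $i$. Summing over $i$ gives $(Yx)_k=0$. Therefore $Yx=0$ on $U$, and so on $L$. □

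### A.2 Only permutations preserve equal entropy

**Lemma A.2 (Rigidity).** *Let $A\in\mathcal A$. If $Ax>0$ and $H(Ax)=h'$ on a nonempty open subset of $\Sigma_h$, then $A$ is a permutation matrix.*

*Proof.* Restrict to a connected patch and apply Lemma A.1 with $L=\{\mathbf 1^\top x=1\}$. The field $\mathbb F=\mathbb R(x,\ell)$ has transcendence degree $2k-2$. Put $y=Ax$ and $v=\log y$. We first show that $v\in\mathbb F^k$.

The vectors $\mathbf 1$ and $\ell$ are independent because $x$ is not uniform. The tangent space of $\Sigma_h$ is their orthogonal complement. Differentiating $H(Ax)=h'$ gives $v^\top A\xi=0$ for tangent $\xi$. Hence

$$A^\top v=\lambda\ell+\nu\mathbf 1\tag{8}$$

for analytic functions $\lambda,\nu$. Differentiate Equation 8 along a tangent vector $\xi$ and take the inner product with $\xi$. The derivatives of $\lambda$ and $\nu$ drop out, leaving

$$\sum_j (A\xi)_j^2/y_j=\lambda\sum_i\xi_i^2/x_i.$$

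Choose $\xi=(\ell_2-\ell_3,\ell_3-\ell_1,\ell_1-\ell_2,0,\dots,0)$. It is tangent, has entries in $\mathbb F$, and is not identically zero. Thus $\lambda\in\mathbb F$. Pairing Equation 8 with $x$ gives $\nu=\lambda h-h'\in\mathbb F$. Since $A$ is invertible, $v\in\mathbb F^k$.

Extend $\ell_1,\dots,\ell_k$ by entries of $v$ to a $\mathbb Q$-basis of the span of $\ell$ and $v$ modulo constants, of size $r$. These functions and their exponentials lie in $\mathbb F$. Equation 6 gives $r+k-2\le2k-2$, so $r=k$.

A positive integer power of each $y_j$ is therefore a constant times a Laurent monomial in $x$. This identity extends to $L$ by Lemma A.1. Unique factorization makes the affine function $y_j$ either constant or proportional to some $x_i$. Each row of $A$ is thus a multiple of $\mathbf 1^\top$ or of some $u_i^\top$.

No two rows are proportional. If one row were $c\mathbf 1^\top$, the other $k-1$ rows would omit a coordinate. That column's sum would force $c=1$, and the remaining column sums would force the other rows to vanish. Hence $A$ has one nonzero entry in each row and column, and its column sums make it a permutation. □

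### A.3 From open patches to finitely many demonstrators

Call an analytic function *nondegenerate* if it vanishes identically on no nonempty open subset of its domain. The next lemma is a version of the standard counting argument credited in Section 2.2. Manifolds are second countable.

**Lemma A.3 (Generic points).** *Let $\mathcal M$ and $\Theta$ be real-analytic manifolds.*

1. *Let $f_1,\dots,f_m$ be analytic on open subsets of $\Theta\times\mathcal M$, with every $f_e(\theta,\cdot)$ nondegenerate. If $m>\dim\Theta$, then for almost every $(x^1,\dots,x^m)\in\mathcal M^m$, no $\theta$ makes all $f_e(\theta,x^e)$ defined and zero.*
2. *If every nonzero member of a $D$-dimensional space of analytic functions on $\mathcal M$ is nondegenerate, then evaluation at almost every $m$-tuple has rank $\min(m,D)$.*

*Proof.* Work in countably many charts. At any zero, $f_e(\theta,\cdot)$ vanishes to finite order. Some partial derivative $g_e$ in $x$, possibly $f_e$ itself, therefore vanishes there while $\nabla_xg_e\ne0$.

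For each of the countably many choices of derivatives, these conditions define a submanifold of $\Theta\times\mathcal M^m$. It has codimension $m$, because the $x$-gradients occupy separate blocks. Its dimension is below $\dim\mathcal M^m$, so its projection to $\mathcal M^m$ is null. This proves part 1.

For part 2, add points one at a time. While the rank is below $D$, some nonzero function vanishes at all previous points. Its zero set is null, so almost every next point raises the rank. □

### A.4 The exact threshold

**Theorem A.1 (Demonstrator count).** *Let $k\ge4$ and $0<h<\log k$. Put $D=k(k-1)$ if the entropy is known and $D=k(k-1)+1$ otherwise.*

1. *If $m>D$, then for almost every $\Pi\in\Sigma_h^m$ and every invertible channel $W$, the pair $(W,\Pi)$ is identified. Moreover, there is $C=C(W,\Pi)$ such that every candidate satisfies*
$$\mathcal E(W',W)\le C\,\|W'^\top\Pi'-W^\top\Pi\|_F.\tag{9}$$
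2. *If $1\le m<D$, then for almost every $\Pi\in\Sigma_h^m$ and every invertible channel $W$ with positive entries, there is a continuum of explanations with distinct channels.*
3. *If $m=D$, then for every invertible channel $W$ with positive entries, all $\Pi$ in some nonempty open subset of $\Sigma_h^m$ have an explanation with $\mathcal E(W',W)>0$.*

*Proof.* Consider the map $\Phi(A,h')=(H(A\pi_e)-h')_{e\le m}$ of $D$ variables, with $h'$ frozen if the entropy is known. Its derivative is

$$(Y,c)\longmapsto\big(-(\log A\pi_e)^\top Y\pi_e-c\big)_{e\le m},\qquad\mathbf 1^\top Y=0,\tag{10}$$

with $c=0$ in the known-entropy case. Lemma A.1(3) and Lemma A.3(2) show that this derivative has rank $\min(m,D)$ at $(I,h)$ for almost every $\Pi$.

*Part 1.* Almost every $\Pi$ has rank $k$, by Lemma A.1(1) and Lemma A.3(2). Every explanation then has the form in Equation 2. For each $e$, either $A\pi_e>0$ and $H(A\pi_e)-h'=0$, or $(A\pi_e)_j=0$ for some $j$.

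When $A$ is not a permutation, each of these $k+1$ functions of $\pi_e$ is nondegenerate, by Lemma A.2 and Lemma A.1(1). Apply Lemma A.3(1) to all $(k+1)^m$ choices of equations, on the $D$-dimensional parameter space with permutations removed. Outside a null set that does not depend on $W$, only permutations remain.

For Equation 9, let $\eta$ be the norm on its right side. By compactness and identification, a candidate with small $\eta$ is close to $(W,\Pi)$ after relabeling. Then $A=W'^{-\top}W^\top$ is close to $I$, $h'$ is close to $h$, and $\Pi'=A\Pi+O(\eta)$. Entropy is Lipschitz near each positive $\pi_e$, so $\Phi(A,h')=O(\eta)$. The injective derivative gives $A-I=O(\eta)$, and hence $W'-W=O(\eta)$. For $\eta$ bounded away from zero, use $\mathcal E\le1$.

*Part 2.* The derivative is surjective. Near $(I,h)$, the zero set of $\Phi$ is thus a manifold of dimension $D-m>0$, on which $A$ determines $h'$. For $A$ close to $I$, both $A^{-\top}W$ and $A\Pi$ are positive and correctly normalized. Distinct $A$ give distinct channels.

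*Part 3.* The segment from $\mathbf 1/k$ to $u_k$ contains a point $x^\circ\in\Sigma_h$, and $x^\circ_1=x^\circ_2$. Choose a small vector $\alpha\perp x^\circ$ and set $\beta=\alpha+u_1-u_2$, so that also $\beta\perp x^\circ$. Since $(x^\circ)^\perp$ has dimension at least three, we can make both vectors avoid the finitely many planes

$$\operatorname{span}(u_i,u_j),\qquad\operatorname{span}(u_i,\mathbf 1),\qquad\operatorname{span}(\mathbf 1,\log x^\circ).$$

Define

$$A_0=I+(u_1-u_2)\alpha^\top.$$

For small $\alpha$, the matrix $A_0^{-\top}W$ is a positive channel, close to but different from $W$. Since $W$ has finitely many relabelings, $\mathcal E(A_0^{-\top}W,W)>0$.

Let $L_\alpha=\{\mathbf 1^\top x=1,\ \alpha^\top x=0\}$, and define $L_\beta$ likewise. Both have dimension $k-2\ge2$. Avoiding the first two kinds of planes gives the independence required in Lemma A.1. Avoiding the third makes both spaces meet $\Sigma_h$ transversally at $x^\circ$, in patches $U_\alpha,U_\beta$ of dimension $k-3$.

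On $U_\alpha$ we have $A_0x=x$. On $U_\beta$ we have $A_0x=Px$, where $P$ swaps the first two coordinates. Hence $H(A_0x)=h$ on both patches.

Suppose $(\log A_0x)^\top Yx+c$ vanishes on $U_\alpha\cup U_\beta$, with $\mathbf 1^\top Y=0$. Apply Lemma A.1(3) to $Y$ on $U_\alpha$ and to $PY$ on $U_\beta$. Then $Y$ vanishes on $\alpha^\perp$ and on $\beta^\perp$. These hyperplanes differ because $\alpha\notin\operatorname{span}(u_1,u_2)$, so $Y=0$ and $c=0$.

We can therefore select $D$ policies in $U_\alpha\cup U_\beta$ for which Equation 10 is invertible at $(A_0,h)$. By the implicit function theorem, every nearby $\Pi\in\Sigma_h^D$ has a zero of $\Phi$ near $(A_0,h)$. Equation 2 turns this zero into the required explanation. □

Any number of distinct policies drawn from $U_\alpha\cup U_\beta$ admits the alternative $A_0$. The exceptional set in part 1 is thus nonempty for every $m$.

### A.5 An identifiable perturbation of the cyclic control

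Let $h_0=H(2/3,1/3)$ and $m=k(k-1)$. Let $\Pi_{\rm cyc}$ be the repeated cyclic family of Section 4.1.

**Proposition A.1 (Matched summaries suffice).** *For every $k\ge4$ there is a sequence $\Pi_j\in\Sigma_{h_0}^m$ converging to $\Pi_{\rm cyc}$, each with mean policy $\mathbf 1/k$, that has two properties.*

1. *For every invertible channel $W$, the pair $(W,\Pi_j)$ is identified among candidates with entropy $h_0$ and mean policy $\mathbf 1/k$.*
2. *For $0<p<1$, any global minimum-volume channels $W_j$ for $W_p^\top\Pi_j$ satisfy $\mathcal E(W_j,W_p)\to(1-p)/3$.*

*Proof.* Matching the mean forces $A\mathbf 1=\mathbf 1$ in Equation 2. Such matrices form a manifold of dimension $(k-1)^2$, and $m-2>(k-1)^2$ because $k\ge4$. The argument for Theorem A.1(1) therefore gives property 1 whenever the first $m-2$ policies avoid a null set.

By the intermediate value theorem, there are $\pi\in\Sigma_{h_0}$ arbitrarily close to $\frac23u_1+\frac13u_2$. Repeat each cyclic shift of $\pi$ exactly $k-1$ times, which gives a uniform mean. Place $\pi$ and its first shift $\pi'$ last.

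The first three coordinates of $\pi$ strictly decrease, while those of $\pi'$ rise and then fall. Thus $\log\pi'\notin\operatorname{span}(\mathbf 1,\log\pi)$. The tangent spaces at these two policies are distinct hyperplanes of $V$, so together they span $V$. The sum of the last two policies can consequently absorb any small change in the sum of the others. Move the first $m-2$ policies off the null set, and restore the mean using the last two. This constructs $\Pi_j$.

For property 2, the cyclic frequencies are exactly the rows of DivLAM's absorbed channel $W^\dagger$, which is positive, invertible, and doubly stochastic. Their smallest enclosing simplex is their own convex hull. For small $\eta>0$, the matrix $(1+\eta)W^\dagger-\eta J$ is a channel whose simplex contains this hull in its interior. It is therefore feasible for all large $j$, and so $\limsup_j|\det W_j|\le|\det W^\dagger|$.

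Every limit point of $W_j$ encloses the cyclic frequencies, so it equals $W^\dagger$ up to row order. Each row of $W^\dagger$ is a rearrangement of $(1-p)(\frac23,\frac13,0,\dots,0)+p\mathbf 1^\top/k$. Any such rearrangement has total-variation distance at least $(1-p)/3$ from each row of $W_p$, and the natural alignment attains this value. □

The perturbation is needed. The unperturbed family has only $k$ distinct policies, and we do not claim that it is identified.

## B THE MINIMAX RATE NEAR UNIFORM POLICIES

### B.1 Local coordinates and the statistical statement

Let $\mathbb S$ be the unit sphere of $V$, and put $T(w)=\sum_iw_i^3$. For $w\in V$, define

$$G_s(w)=\frac2{s^2}\sum_i\big[(1+sw_i)\log(1+sw_i)-sw_i\big]=\|w\|^2-\frac s3T(w)+O(s^2).\tag{11}$$

This function is analytic in $(s,w)$ through $s=0$. The policy $(\mathbf 1+sw)/k$ has entropy $\log k-s^2G_s(w)/(2k)$.

Write $\gamma=\log k-h=\delta^2/(2k)$. Entropy decreases strictly along rays from the uniform policy. For small $\delta$, the implicit function theorem therefore parametrizes all of $\Sigma_h$ by *directions* $z\in\mathbb S$:

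$$\pi_\delta(z)=\frac{\mathbf 1+\delta w_\delta(z)}k,\qquad w_\delta(z)=\rho(\delta,z)z,\qquad G_\delta(w_\delta(z))=1.$$

Here $\rho$ is analytic, $\rho(0,z)=1$, and $\rho^2=1+\delta T(z)/3+O(\delta^2)$.

**Theorem B.1 (Sample cost).** *Fix $k\ge4$ and $\kappa\in(0,1)$. Observe $n$ independent executed actions from each of $m$ demonstrators, and put $r=\min\{1,1/(\gamma\sqrt{mn})\}$.*

1. *There are $c,\gamma_0>0$, depending only on $k$ and $\kappa$, with the following property. For all $m,n\ge1$, $0<\gamma\le\gamma_0$, and $\Pi\in\Sigma_h^m$, there are $W,W'\in\mathcal W_\kappa$ and $\Pi'\in\Sigma_h^m$ such that every estimator has expected error at least $cr$ under $(W,\Pi)$ or under $(W',\Pi')$.*
2. *Let $m\ge k(k-1)+2$. Almost every $z^\circ\in\mathbb S^m$ has a neighborhood $\mathcal Z$ and constants $c,C,\gamma_0>0$, depending on $k,m,\kappa,z^\circ$, with the following property. For all $n\ge1$ and $0<\gamma\le\gamma_0$, the minimax expected error over $W\in\mathcal W_\kappa$ and directions in $\mathcal Z$ lies between $cr$ and $Cr$. Equation 3 attains the upper bound without knowing $\gamma$ or $\mathcal Z$.*

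### B.2 Rotations give the lower bound

*Proof of the lower bounds.* Take $W=W_p$ with $p=(1-\kappa)/2$. Fix a nonzero antisymmetric matrix $\Omega$ with $\Omega\mathbf 1=0$, and let $R=\exp(\varepsilon\Omega)$. If $\pi_e=\pi_\delta(z_e)$, set

$$W'=RW,\qquad\pi'_e=\pi_\delta(Rz_e).$$

For small $\varepsilon$, the matrix $W'$ is a positive channel with the same singular values as $W$. Since $W$ is invertible and has finitely many relabelings, $\mathcal E(W',W)\ge c_1\varepsilon$. The frequencies differ by

$$W'^\top\pi'_e-W^\top\pi_e=\frac\delta k\big(\rho(\delta,Rz_e)-\rho(\delta,z_e)\big)W^\top z_e=O(\varepsilon\delta^2),$$

because $\rho(0,\cdot)$ is constant.

All entries of $W^\top\pi_e$ are at least $p/k$. Bounding Kullback–Leibler divergence by $\chi^2$ shows that the two sample laws have divergence $O(mn\varepsilon^2\delta^4)$. Choose $\varepsilon=c_2r$ with $c_2$ small. Pinsker's inequality then bounds their total-variation distance by $1/2$.

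The error $\mathcal E$ satisfies the triangle inequality. Integrating that inequality against the minimum of the two sample laws, as in Le Cam's method, shows that the two risks sum to at least $c_1\varepsilon/2$. This proves part 1. For the lower bound in part 2, start at $z^\circ$ and reduce $c_2$ so that the rotated directions stay in $\mathcal Z$. □

### B.3 The cubic term fixes rotation and scale

Let $\Theta$ consist of tuples $\theta=(R,\sigma,K,g)$, where $R$ is orthogonal on $V$, $\sigma>0$, $K$ is symmetric on $V$, and $g\in V$. Its dimension is $(k-1)^2+1+(k-1)=k(k-1)+1$. Define

$$\Psi_0(\theta,z)=2z^\top Kz+2g^\top z+\tfrac13\big(T(z)-\sigma T(Rz)\big).$$

For a permutation $P$, write $\theta_P=(P|_V,1,0,0)$.

**Lemma B.1 (Limiting equations).** *If $m\ge k(k-1)+2$, then almost every $(z_e)\in\mathbb S^m$ has the following properties.*

1. *Evaluation at the $z_e$ is injective on restrictions to $\mathbb S$ of polynomials of degree at most two.*
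2. *The map $\theta\mapsto(\Psi_0(\theta,z_e))_e$ vanishes exactly at the points $\theta_P$, and its derivative there is injective.*

*Proof.* The space in part 1 has dimension $(k-1)(k+2)/2\le m$, and $\mathbb S$ is connected. Lemma A.3(2) applies.

Two facts about $T$ are needed. First, its Laplacian on $V$ is $6(1-1/k)\sum_iz_i=0$. Hence $T$, its rotations, and their infinitesimal rotations are harmonic cubics. They are orthogonal on $\mathbb S$ to all polynomials of degree at most two.

Second, only permutations preserve $T$ among orthogonal maps of $V$. By Lagrange multipliers, a critical point of $T$ on $\mathbb S$ has two distinct coordinate values. If the larger occurs $j$ times, then $T=(k-2j)/\sqrt{jk(k-j)}$, which is largest only at $j=1$. A map preserving $T$ therefore permutes the vectors $u_i-\mathbf 1/k$.

Suppose $\Psi_0(\theta,\cdot)\equiv0$. Orthogonality and parity give $K=0$, $g=0$, and $T=\sigma\,T\circ R$. Comparing norms on $\mathbb S$ gives $\sigma=1$, so $\theta=\theta_P$. Since $m>\dim\Theta$, Lemma A.3(1) excludes all other zeros for almost every tuple.

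By symmetry, it suffices to check the derivative at $\theta_I$. In direction $(\Omega,\dot\sigma,\dot K,\dot g)$, it is

$$2z^\top\dot Kz+2\dot g^\top z-\tfrac13\big(\dot\sigma T(z)+\nabla T(z)^\top\Omega z\big).$$

If this vanishes identically, orthogonality and parity give $\dot K=0$ and $\dot g=0$. Integrating the remaining identity gives $T(e^{t\Omega}z)=e^{-\dot\sigma t}T(z)$. Comparing norms gives $\dot\sigma=0$. Every $e^{t\Omega}$ is then a permutation, so $\Omega=0$. Lemma A.3(2) completes the proof. □

### B.4 Uniform stability gives the upper bound

*Proof of the upper bound.* Fix $z^\circ$ satisfying Lemma B.1. Take directions in a small neighborhood $\mathcal Z$ of $z^\circ$, take $\delta$ small, and write $w_e=w_\delta(z_e)$. For $W,W'\in\mathcal W_\kappa$ and any candidate $(W',\Pi')$, we prove

$$\|W'^\top\Pi'-W^\top\Pi\|_F\le\varepsilon\delta^2\quad\Longrightarrow\quad\mathcal E(W',W)\le C\varepsilon.\tag{12}$$

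Equations 4 and 12, together with $\mathcal E\le1$, give the theorem. We may assume $\varepsilon\le1$. All constants below are uniform in $\delta$, $\varepsilon$, the directions, the channels, and the candidate.

The matrix $A=W'^{-\top}W^\top\in\mathcal A$ and its inverse are bounded. The candidate policies satisfy $y_e=A\pi_e+O(\varepsilon\delta^2)$.

*Step 1: The candidate policies are also nearly uniform.* Let bars denote averages over demonstrators. Then

$$y_e-\bar y=\frac\delta kA(z_e-\bar z)+O(\delta^2).$$

The $z_e$ affinely span $V$, by Lemma B.1(1). The convex hull of the $y_e$ therefore contains a ball of radius $c\delta$ about $\bar y$ within the probability hyperplane, and lies in one of radius $C\delta$. Nonnegativity gives $\mu:=\min_i\bar y_i\ge c'\delta$.

We have

$$H(y_e)-H(\bar y)=-(\log\bar y)^\top(y_e-\bar y)-\mathrm{KL}(y_e\|\bar y),\qquad0\le\mathrm{KL}(y_e\|\bar y)\le C\delta^2/\mu.$$

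The entropy difference does not depend on $e$. The linear functional $y\mapsto(\log\bar y)^\top y$ thus varies by at most $C\delta^2/\mu$ on the hull. Testing the directions $u_i-u_j$ in the inner ball gives

$$\log\frac{\max_i\bar y_i}{\mu}\le\frac{C\delta}{\mu}.\tag{13}$$

The right side is bounded because $\mu\ge c'\delta$. Since $\max_i\bar y_i\ge1/k$, it follows that $\mu$ is bounded below by a positive constant. Using Equation 13 again gives $\bar y=\mathbf 1/k+O(\delta)$.

All $y_e$ are now within $O(\delta)$ of uniform, and at least one is at distance at least $c\delta$. Their common entropy deficit is therefore $s^2/(2k)$, where $\sigma=s/\delta$ lies in a fixed compact subset of $(0,\infty)$.

*Step 2: The quadratic term makes the map nearly orthogonal.* Put $w'_e=(ky_e-\mathbf 1)/s$. These vectors are bounded and satisfy $G_s(w'_e)=1$. Also,

$$w'_e=Bw_e+b+O(\varepsilon\delta),\qquad B=\sigma^{-1}A|_V,\qquad b=(A\mathbf 1-\mathbf 1)/s.$$

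Thus $B$, $B^{-1}$, and $b$ are bounded, and

$$G_s(Bw_e+b)-1=O(\varepsilon\delta).\tag{14}$$

In particular, $\|Bz_e+b\|^2-1=O(\delta)$ for every $e$. Lemma B.1(1) extends this bound to all $z\in\mathbb S$. The odd part gives $b=O(\delta)$, and the even part then gives $B^\top B=I+O(\delta)$. Polar decomposition yields

$$Bw+b=R(w+\delta Kw+\delta g),$$

where $\theta=(R,\sigma,K,g)$ lies in a fixed compact set $\Theta_0\subset\Theta$.

*Step 3: The cubic term selects a permutation.* Define

$$\Psi_\delta(\theta,z)=\frac1\delta\Big[G_{\sigma\delta}\big(R(w+\delta Kw+\delta g)\big)-1\Big],\qquad w=w_\delta(z).$$

The bracket is analytic and vanishes at $\delta=0$, so $\Psi_\delta$ extends analytically there. By Equation 11 and the expansion of $\rho^2$, its value at $\delta=0$ is $\Psi_0$. Moreover, $\Psi_\delta(\theta_P,z)=0$ for all small $\delta$ and all $z$.

Keep $\Theta_0$ fixed, and shrink $\mathcal Z$ and the range of $\delta$. Near each $\theta_P$, the injective derivative from Lemma B.1 persists and bounds $\max_e|\Psi_\delta(\theta,z_e)|$ below by a constant times the distance to $\theta_P$. On the rest of $\Theta_0$, compactness and Lemma B.1 bound it away from zero. Hence

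$$\min_P\operatorname{dist}(\theta,\theta_P)\le C\max_e|\Psi_\delta(\theta,z_e)|\le C'\varepsilon,$$

where the last inequality is Equation 14.

For the minimizing $P$, we obtain $A|_V=\sigma R(I+\delta K)=P|_V+O(\varepsilon)$ and $A\mathbf 1-\mathbf 1=\sigma\delta^2Rg=O(\varepsilon)$. Therefore $A=P+O(\varepsilon)$, and $W'=A^{-\top}W=PW+O(\varepsilon)$. This proves Equation 12. □
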